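\documentclass[letterpaper,9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\Ls}{L^\star}
\newcommand{\rs}{r^\star}

\begin{document}

\title{\large\textbf{Piecewise Affine Stabilization of the Xie--Guo Regime\\ Needs Exactly Three Real Registers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} This letter determines the least state dimension of a piecewise affine controller that stabilizes every scalar Xie--Guo plant with generalized Lipschitz norm below \(3/2+\sqrt2\). Yao's six-record controller is of this kind and stores seventeen real numbers. We construct one, discontinuous and with many pieces, that stores three. We also prove that two are never enough. The lower bound covers every finite bank of affine laws, even under a supervisor that remembers the entire past, and it uses a fixed Lipschitz plant with no disturbance. On each ball of smaller radius, one real register and finite logic suffice.

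A controller that learns must remember something about its plant. The classical measure of this memory is the order of the controller, i.e.\ the number of real variables it carries from one instant to the next. Adaptive control has long asked how simple a stabilizer for a whole class of plants can be. Nussbaum rules out rational first-order universal stabilizers for scalar linear plants with an unknown control direction \cite{Nussbaum}. Morse gives a three-dimensional one for minimum-phase plants of relative degree at most two \cite{Morse}. Those classes are parametric. We ask the question for a nonparametric class, at the limit of what feedback can do.

Xie and Guo \cite{XieGuo} consider the system
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots,
\end{equation}
with real state and input, an unknown fixed function \(f\), and a disturbance with an unknown bound. The size of \(f\) is
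\begin{equation}
\|f\|_{\mathrm{GL}}:=\lim_{\alpha\to\infty}\sup_{x,y\in\mathbb R}\frac{|f(x)-f(y)|}{|x-y|+\alpha}.
\end{equation}
A controller is a universal stabilizer for a class if it keeps \(x_t\) and \(u_t\) bounded for every \(f\) in the class, every \(x_0\), and every bounded disturbance. Xie and Guo find one for the positive regime \(\|f\|_{\mathrm{GL}}<\Ls:=3/2+\sqrt2\), and they show that the radius cannot be increased. Liu proves that a threshold also exists for vector plants, again with no limit on memory \cite{Liu}.

Each transition reveals a record \((x_i,z_i)\) with response \(z_i:=x_{i+1}-u_i\). Let \([m_t,M_t]\) be the range of the states seen up to time \(t\), and put
\begin{equation}
B_t:=M_t-m_t,\quad \mu_t:=\frac{m_t+M_t}{2},\quad \Delta_t:=B_t-B_{t-1}.
\end{equation}
The midpoint law of \cite{XieGuo} sets \(u_t\) to \(\mu_t\) minus the response at the past state nearest to \(x_t\). It uses all records. Sokolov keeps one record per visited cell of a fixed grid \cite{Sokolov}. Yao obtains a uniform bound: six records and five auxiliary scalars suffice for the whole regime \cite{Yao}. Yao then asks whether this budget is the smallest.

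A count of records alone leaves the auxiliary scalars free, and a record can be moved into two of them. We therefore count every stored real number. The operations must also be limited, since a single real can hold the whole history in its digits. Yao's controller suggests the limit. It only adds, compares, and multiplies by constants.

\textbf{Controllers and Main Result.} A \emph{switched affine controller with \(n\) registers} has a finite bank \(\mathcal F\) of affine maps \(\mathbb R^{n+1}\to\mathbb R^{n+1}\) and a fixed initial value \(s_{-1}\in\mathbb R^n\). It runs
\begin{equation}\label{eq:controller}
(s_t,u_t)=\Phi_t(s_{t-1},x_t),\qquad \Phi_t\in\mathcal F.
\end{equation}
A supervisor selects \(\Phi_t\) as an arbitrary function of \(x_0,\ldots,x_t\). This is the architecture of logic-based switching \cite{HLM}, with no restriction on the logic. The controller is \emph{piecewise affine} if \(\Phi_t\) is selected by finitely many fixed affine comparisons on \((s_{t-1},x_t)\). Then \(s_t\) is its only memory. Yao's controller can be written in this form with \(n=17\).

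\smallskip\noindent\textbf{Theorem.}
\emph{(a) For every finite bank with \(n\le2\) there is \(L<\Ls\) with the following property. For every supervisor, \(s_{-1}\), and \(x_0\), some \(L\)-Lipschitz plant makes \(|x_t|\) grow exponentially with \(w\equiv0\).}

\emph{(b) Some piecewise affine controller with three registers is a universal stabilizer for \(\|f\|_{\mathrm{GL}}<\Ls\).}

\emph{(c) For each \(L_0<\Ls\), some switched affine controller with one register is a universal stabilizer for \(\|f\|_{\mathrm{GL}}\le L_0\). Its supervisor is a finite automaton driven by affine comparisons.}
\smallskip

Thus the least order is exactly three, and the need for three appears only at the critical radius. We know of no earlier lower bound on controller order in this regime. The Xie--Guo impossibility theorem does not apply, because all these plants can be stabilized together. Our adversary extends the plant with extreme slopes, as theirs does. It must also find an error that the controller is forced to make.

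We use the constants \(\lambda:=1+1/\sqrt2\) and \(\rs:=\sqrt2-1\). They satisfy
\begin{equation}
\lambda^2=\Ls,\quad 2\lambda=\Ls+\tfrac12,\quad \rs=1-\tfrac1\lambda,\quad \Ls\rs+\tfrac12=\lambda,
\end{equation}
and, for \(0\le r<1\),
\begin{equation}\label{eq:square}
\frac{r}{1-r}-\Bigl(\Ls r-\frac12\Bigr)=\frac{\Ls(r-\rs)^2}{1-r}.
\end{equation}

\textbf{Register Lower Bound.} We prove (a). The idea is a comparison of two small quantities. When \(\Delta_t/B_t\) is about \(\rs+\delta\), the midpoint law lowers this ratio by only \(O(\delta^2)\) per step. Two registers must depart from that law by a relative amount of order \(\delta\) within a bounded number of steps. In this part, constants depend only on the bank \(\mathcal F\). We take \(\delta>0\) small and \(L:=\Ls-\delta^2\).

\emph{Step 1: the adversary's moves.} Choose \(f(x_0)\) so that \(x_1=x_0+\delta^{-2}\). Every later state will also lie outside the previous range. Let \(\sigma_t\in\{+1,-1\}\) be the side on which \(x_t\) lies, so that \(x_t=\mu_t+\sigma_tB_t/2\). Let \(Z_t^+:=f(M_{t-1})\) and \(Z_t^-:=f(m_{t-1})\). The departure from the midpoint law is
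\begin{equation}
\xi_t:=u_t-(\mu_t-Z_t^{\sigma_t}).
\end{equation}
After seeing \(u_t\), the adversary picks a sign \(\sigma_{t+1}\) and sets \(f(x_t):=Z_t^{\sigma_t}+\sigma_{t+1}L\Delta_t\). Then \(x_{t+1}=\mu_t+\sigma_{t+1}L\Delta_t+\xi_t\), and
\begin{equation}\label{eq:moves}
\begin{aligned}
\Delta_{t+1}&=L\Delta_t-B_t/2+\sigma_{t+1}\xi_t,\\
B_{t+1}&=B_t+\Delta_{t+1},\\
\mu_{t+1}&=\mu_t+\sigma_{t+1}\Delta_{t+1}/2,\\
Z_{t+1}^{\sigma_t}&=Z_t^{\sigma_t}+\sigma_{t+1}L\Delta_t,\qquad Z_{t+1}^{-\sigma_t}=Z_t^{-\sigma_t}.
\end{aligned}
\end{equation}
The move is legal if the first line is positive. Write \(V:=(B,\Delta,\mu,Z^+,Z^-)\in\mathbb R^5\). The \emph{ideal evolution} is \eqref{eq:moves} with \(L=\Ls\) and \(\xi=0\). It is linear in \(V\) for each word of signs.

\emph{Step 2: two registers force a linear relation.} Suppose \(\sigma_t=+\). Consider the three continuations \((+)\), \((-)\), and \((+,+)\), numbered \(1,2,3\). The ideal state and input at the end of continuation \(i\) are linear forms \(x^{(i)},u^{(i)}\) in \(V=V_t\). With \(m:=\mu-B/2\) and \(\Delta':=\Ls\Delta-B/2\), we have
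\begin{equation}
\begin{aligned}
x^{(1)}-m&=B+\Delta',\\
x^{(3)}-x^{(1)}&=(\Ls-\tfrac12)\Delta'-B/2,\\
u^{(3)}-u^{(1)}&=(m-x^{(3)})/2.
\end{aligned}
\end{equation}
Hence \(m,x^{(1)},x^{(3)}\) are independent forms in \((B,\Delta,\mu)\). The form \(u^{(1)}\) involves \(Z^+\). So \(u^{(1)},u^{(3)},x^{(1)},x^{(3)}\) are independent. Among all six forms, only \(u^{(2)}\) involves \(Z^-\).

Mark the actual closed-loop values with hats. All three continuations start from the same register value \(s_t\). By \eqref{eq:controller},
\begin{equation}
\begin{aligned}
\hat u^{(1)}&=a_1^{\top}s_t+b_1\hat x^{(1)}+c_1,\\
\hat u^{(2)}&=a_2^{\top}s_t+b_2\hat x^{(2)}+c_2,\\
\hat u^{(3)}&=a_3^{\top}s_t+b_3\hat x^{(1)}+b_4\hat x^{(3)}+c_3.
\end{aligned}
\end{equation}
The coefficients depend only on the three maps that the supervisor selects. Since \(n\le2\), for each triple of maps we can fix \(\gamma\ne0\) with \(\sum_i\gamma_ia_i=0\). Define
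\begin{equation}\label{eq:form}
\begin{aligned}
\ell:={}&\gamma_1(u^{(1)}-b_1x^{(1)})+\gamma_2(u^{(2)}-b_2x^{(2)})\\
&+\gamma_3(u^{(3)}-b_3x^{(1)}-b_4x^{(3)}).
\end{aligned}
\end{equation}
This form is nonzero. If \(\gamma_2\neq0\), it involves \(Z^-\). Otherwise the independence above applies. We obtain a family of \(k:=|\mathcal F|^3\) nonzero forms. Whatever the supervisor does, one of the expressions \eqref{eq:form}, evaluated at the actual values, equals the constant \(\sum_i\gamma_ic_i\).

\emph{Step 3: a short word violates every relation.} Put \(K:=2k+3\). We claim that there is \(c>0\) with the following property for small \(\delta\). From any side and any \(V\) with \(B>0\) and \(\Delta/B-\rs\in[\delta,2\delta]\), some word of length \(K\) ending in \(+\) has an ideal endpoint \(V^\circ\) with
\begin{equation}\label{eq:excite}
|\ell(V^\circ)|\ge c\,\delta B\quad\text{for all \(k\) forms.}
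\end{equation}
Use the coordinates \(B\), \(\mu\), and
\begin{equation*}
\Gamma:=\Delta-\rs B,\quad Y:=Z^+-Z^-,\quad Q:=Z^++Z^--2\lambda\mu.
\end{equation*}
In an ideal step from side \(\sigma\) to side \(\sigma'\), we have \(\Delta'=\lambda\Delta+\rs\Ls\Gamma\). With \(\kappa:=\lambda\rs\Ls\), this gives
\begin{equation}
\begin{aligned}
\Gamma'&=\lambda\Gamma,& B'&=\lambda B+\Ls\Gamma,\\
Y'&=Y+\sigma\sigma'\Ls\Delta,& Q'&=Q-\sigma'\kappa\Gamma.
\end{aligned}
\end{equation}
The values of \(B,\Gamma,\Delta\) do not depend on the word. After \(l\le K\) steps, the increment is \(\rs\lambda^lB+O(\delta)B\).

For \(1\le i\le k+1<j\le2k+2\), take the word with \(-\) in positions \(i+1,\ldots,j\) and \(+\) elsewhere. There are \((k+1)^2\) such words. Compared with the all-plus word, the endpoint changes by
\begin{equation}
\begin{aligned}
&-B(\lambda^j-\lambda^i)+O(\delta)B&&\text{in }\mu,\\
&-2\Ls\rs B(\lambda^j+\lambda^i)+O(\delta)B&&\text{in }Y,\\
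&2\kappa\Gamma(\lambda^j-\lambda^i)/(\lambda-1)&&\text{in }Q.
\end{aligned}
\end{equation}
Fix a form \(\ell\). There are three cases.

If \(\ell\) involves \(\mu\) or \(Y\), then \(\ell(V^\circ)=A+B(\beta_1\lambda^i+\beta_2\lambda^j)+O(\delta)B\). Here \(A\) does not depend on \((i,j)\), and \((\beta_1,\beta_2)\ne0\) depends only on \(\ell\). If \(\beta_1\neq0\), then for each \(j\) the values at different \(i\) are separated by a fixed multiple of \(B\). So at most one \(i\) per \(j\) violates \eqref{eq:excite}. If \(\beta_2\ne0\), exchange \(i\) and \(j\).

If \(\ell\) involves \(Q\) but neither \(\mu\) nor \(Y\), the same argument applies. The separation is now a fixed multiple of \(\Gamma\ge\delta B\).

If \(\ell\) involves only \(B\) and \(\Gamma\), every word satisfies \eqref{eq:excite} for small \(\delta\), since \(\delta B\le\Gamma\le2\delta B\).

Each form therefore excludes at most \(k+1\) words. Since \(k(k+1)<(k+1)^2\), the claim follows.

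\emph{Step 4: the forced error sustains the growth.} Put \(g_t:=\Delta_t/B_t-\rs\). By \eqref{eq:moves}, \(g_{t+1}=G(g_t,\sigma_{t+1}\xi_t/B_t)\), where
\begin{equation}
G(g,v):=\frac1\lambda-\frac{1}{L(\rs+g)+\frac12+v}.
\end{equation}
For \(g\ge0\) and \(v\ge-\delta\), this function increases in both arguments. Write the last denominator as \(\lambda+y\). Then \(G=y/\Ls-y^2/(\Ls(\lambda+y))\) and \(y=\Ls g+v-\delta^2(\rs+g)\). For \(\delta\le1/100\), \(0\le g\le3\delta\), and \(|v|\le\delta\), we have \(|y|\le10\delta\). Hence
\begin{equation}\label{eq:drift}
\left|G(g,v)-g-v/\Ls\right|\le25\delta^2.
\end{equation}
Suppose \(g_t\ge\delta\). We show that the adversary can return to \(g\ge\delta\) in one or more moves while keeping \(g\ge0\). Such moves are legal.

If \(g_t>2\delta\), choose the sign with \(\sigma_{t+1}\xi_t\ge0\). Then \(g_{t+1}\ge G(2\delta,0)\ge\delta\).

Now let \(g_t\in[\delta,2\delta]\), and consider the tree of all continuations. Put \(\tau_i:=75\cdot3^i\delta^2\). Call a node at depth \(i\ge0\) \emph{faulty} if \(|\xi_{t+i}|>\tau_iB_{t+i}\) there. Take \(\delta\) so small that \(\sum_{i\le K+2}(\tau_i+25\delta^2)\le\delta\). By \eqref{eq:drift}, on each path \(g\) stays in \([0,3\delta]\) up to the first faulty node or depth \(K+2\).

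Suppose no node of depth at most \(K+2\) is faulty. Then \(B_{t+i}=O(B_t)\) at these depths. Each step of \eqref{eq:moves} differs from an ideal step by \(O(\delta^2)B_t\). So all states and inputs differ by \(O(\delta^2)B_t\) from those of the ideal evolution started at \(V_t\). Follow the word of Step 3, and apply Step 2 at its end. For one of the forms we obtain
\begin{equation}
|\ell(V^\circ)|\le O(\delta^2)B_t+O(1)=O(\delta^2)B_t,
\end{equation}
because \(B_t\ge\delta^{-2}\). This contradicts \eqref{eq:excite} for small \(\delta\).

Hence there is a faulty node of depth \(i\le K+2\) with no faulty predecessor. The adversary moves to it and then chooses the sign of \(\xi_{t+i}\). Monotonicity and \eqref{eq:drift} give
\begin{equation}
g_{t+i+1}\ge g_t+\frac{\tau_i-\sum_{l<i}\tau_l}{\Ls}-25(i+1)\delta^2\ge g_t.
\end{equation}
The last step uses \(\tau_i-\sum_{l<i}\tau_l=75\delta^2(3^i+1)/2\ge75(i+1)\delta^2\) and \(\Ls<3\).

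Since \(g_1=1-\rs\ge\delta\), the adversary can keep \(g_t\ge0\) forever. Thus \(B_{t+1}\ge\lambda B_t\), and \(|x_t-x_0|\ge\Delta_t\ge\rs B_t\) grows exponentially. Each new point of the graph of \(f\) is joined to the adjacent extreme point with slope \(\pm L\). Linear interpolation, continued by a constant if necessary, gives one \(L\)-Lipschitz function that produces this trajectory. This proves (a).

\textbf{Three-Register Law.} We now turn to the construction. Suppose \(x_t\) leaves the previous range on side \(\sigma_t\). Let \(X\) be the old extreme on that side and \(Z\) its response. The midpoint law can be written as
\begin{equation}
u_t=\mu_t-Z=\mu_{t-1}+x_t/2-(Z+X/2).
\end{equation}
So each extreme record enters only through the number \(Z+X/2\). We keep these two numbers as \(\zeta^+,\zeta^-\). A third number \(\nu_t\) stands for \(\mu_{t-1}\). With \(S_t:=(\nu_t,\zeta_t^+,\zeta_t^-)\) and \(\sigma_t:=\operatorname{sign}x_t\), where \(\operatorname{sign}0:=+1\), the input is
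\begin{equation}\label{eq:law}
u_t=\nu_t+x_t/2-\zeta_t^{\sigma_t}.
\end{equation}
The exact update of the midpoint needs \(\Delta_t\), which the three numbers do not retain. We infer it from the next observation, as a reduced-order observer would \cite{Luenberger}. The inference pretends that the plant used an extreme slope:
\begin{equation}\label{eq:update}
\begin{aligned}
y_t&:=x_{t+1}-\nu_t,& h_t&:=\frac{y_t}{\sigma_t/2+\Ls\sigma_{t+1}},\\
\nu_{t+1}&:=\nu_t+\sigma_th_t/2,& \zeta_{t+1}^{\sigma_t}&:=\zeta_t^{\sigma_t}+y_t,
\end{aligned}
\end{equation}
and \(\zeta_{t+1}^{-\sigma_t}:=\zeta_t^{-\sigma_t}\). The estimate \(h_t\) may be far below \(\Delta_t\). We will see that this happens only when the plant has given up enough growth to pay for the error.

\textbf{Rounded Cache.} The law above is needed only while the range grows quickly. At other times a fixed relative precision is enough. We use a version of Yao's deleting scheme \cite{Yao}, with every number stored as an integer multiple of \(R/N\). Here \(N\) is a large constant and \(R\) is a common scale. The scale must not occupy a fourth register. While \(S_t\) is in use, we therefore take \(R=\|S_t\|\), the maximum norm.

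Between steps, the controller keeps a list of entries \((p,q)\), sorted by the position \(p\). It also keeps a rounded copy \((\tilde x,\tilde u)\) of the last state and input, the last sign, and the type of the last step. A step is \emph{long} or \emph{short}, and it is \emph{fine} or \emph{coarse}. Initially the list is \((0,0),(1,0)\), the scale is \(R_{-1}=1\), and step \(-1\) counts as short and coarse. Let \(\operatorname{clip}(z;a)\) be the point of \([-a,a]\) nearest to \(z\). Step \(t\) is as follows.
\begin{enumerate}
\item If \(t\ge1\), insert the entry \((\tilde x,\operatorname{clip}(x_t-\tilde u;3|\tilde x|))\).
\item Let \(I\) be the interval spanned by the positions. Let \(\tilde B_t\) be the length of the convex hull of \(I\cup\{x_t\}\). The step is long if \(\operatorname{dist}(x_t,I)\ge3\tilde B_t/8\), and short otherwise.
\item While some entry has two neighbors whose positions differ by at most \(\tilde B_t/3\), delete the leftmost such entry.
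\item If steps \(t-1\) and \(t\) are both long, compute a candidate \(S_t\) by \eqref{eq:update}. The step is fine if
\begin{equation}\label{eq:test}
h_{t-1}>0,\qquad \tilde B_t/50\le\|S_t\|\le50\tilde B_t,
\end{equation}
and then \(R_t:=\|S_t\|\). Every other step is coarse. A coarse step sets \(R_t:=R_{t-1}\) if \(\tilde B_t\le100R_{t-1}\), and \(R_t:=\tilde B_t\) otherwise.
\item Round all entries to the nearest multiples of \(R_t/N\).
\item At a fine step, apply \eqref{eq:law}. At a coarse step, take an entry \((p,q)\) with \(p\) nearest to \(x_t\), using the end entry if \(x_t\) is outside the list. Let \(u_t\) be the midpoint of the hull of the positions and \(x_t\), minus \(q\). In both cases, round \((x_t,u_t)\) to multiples of \(R_t/N\) and keep it as \((\tilde x,\tilde u)\).
\end{enumerate}
Ties are broken by a fixed rule. After a fine step the registers hold \(S_t\). After a coarse step they hold \((R_t,0,0)\). In that case \(S_t\) is defined from the first and last stored entries \((p^-,q^-)\), \((p^+,q^+)\) by
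\begin{equation}\label{eq:init}
\nu_t:=(p^++p^-)/2,\qquad \zeta_t^\pm:=q^\pm+p^\pm/2.
\end{equation}
Thus both \(R_t\) and \(S_t\) are available at the start of the next step. At most six entries survive deletion, by Yao's argument: seven would span more than \(3\cdot\tilde B_t/3\).

\textbf{Accuracy of the Cache.} Fix \(f\) with \(\|f\|_{\mathrm{GL}}<\Ls\) and a bounded disturbance. Choose \(L\) with \(\max\{1,\|f\|_{\mathrm{GL}}\}<L<\Ls\). From now on, regard \((0,0)\) and \((1,0)\) as records at times \(-2\) and \(-1\), and include them in \(m_t,M_t,B_t,\mu_t,\Delta_t\). Then \(0\in[m_t,M_t]\) and \(B_t\ge1\). Put \(H_t:=\max_{-1\le i\le t}\Delta_i\). By the definition of \(\|f\|_{\mathrm{GL}}\), there is a finite \(D\) with
\begin{equation}\label{eq:lip}
|z_i-z_j|\le L|x_i-x_j|+D,\qquad i,j\ge-2.
\end{equation}
In particular, \(\bar z_i:=\operatorname{clip}(z_i;3|x_i|)\) is within \(D\) of \(z_i\). Put \(\eta:=700/N\le10^{-3}\). All constants in \(O(\cdot)\) are now absolute. They do not depend on \(N\), the plant, or the disturbance.

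\smallskip\noindent\textbf{Lemma 1.} \emph{At step \(t\), both before and after rounding, the following hold.}

\emph{(i) Each entry is within \(\eta B_t\), in both coordinates, of \((x_i,\bar z_i)\) for some \(i<t\). The first and last positions are within \(\eta B_t\) of \(m_{t-1}\) and \(M_{t-1}\).}

\emph{(ii) Adjacent positions differ by at most \(\max\{H_t,B_t/3\}+O(\eta)B_t\).}

\emph{Moreover, \(B_t/200\le R_t\le100B_t\) and \(|u_t|=O(B_t)\). All stored integers are \(O(N)\).}

\smallskip\noindent\emph{Proof.} We use induction on \(t\). The rounded pair from step \(t-1\) has errors at most \(100B_{t-1}/N\). So the inserted entry has errors at most \(300B_{t-1}/N\). Deletion keeps the end entries. Hence (i) holds before rounding, and \(|\tilde B_t-B_t|\le2\eta B_t\). It follows that
\begin{equation}\label{eq:long}
\begin{aligned}
\Delta_t&\ge(3/8-2\eta)B_t\ge B_t/3&&\text{at a long step},\\
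\Delta_t&\le(3/8+2\eta)B_t&&\text{at a short step}.
\end{aligned}
\end{equation}
The rules for \(R_t\) give \(\tilde B_t/100\le R_t\le50\max_{i\le t}\tilde B_i\), where \(\tilde B_{-1}:=1\). This proves the bounds on \(R_t\).

Call a step a rescaling if it is fine, or changes \(R\), or is step \(-1\). Let \(i<j\le t\) be consecutive rescalings. If \(j\) is fine, \eqref{eq:long} gives \(B_j\ge\frac32B_i\). If \(j\) is coarse, then \(\tilde B_j>100R_i\ge2\tilde B_i\), which gives the same bound. The grid sizes of all rescalings up to time \(t\) therefore sum to at most \(300B_t/N\). An entry is rounded once when it is inserted, and afterwards it moves only at rescalings. Its total error is at most \((300+100+300)B_t/N=\eta B_t\). The same count applies to the smallest and largest positions. This proves (i).

An insertion inside the list only splits a gap. An insertion outside it, at a step \(i\le t\), creates a gap of at most \(\Delta_{i-1}+2\eta B_t\). A deletion creates a gap of at most \(\tilde B_i/3\). Later roundings add at most \(2\eta B_t\) in total. This proves (ii).

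The bound on \(u_t\) follows from \eqref{eq:test} at a fine step, and from (i) and \(|\bar z_i|\le3B_t\) at a coarse step. All stored numbers are thus \(O(B_t)=O(R_t)\). \hfill\(\square\)
\smallskip

At a coarse step, the chosen entry satisfies \(|x_t-p|\le d_t+O(\eta)B_t\), where
\begin{equation}
d_t:=\max\{\Delta_t,\;H_t/2,\;B_t/6\}.
\end{equation}
Also \(x_{t+1}-\mu_t=z_t-q+O(\eta)B_t\). Lemma 1 and \eqref{eq:lip} now give, with an absolute constant \(C\) and \([v]^+:=\max\{v,0\}\),
\begin{equation}\label{eq:coarse}
\Delta_{t+1}\le\bigl[Ld_t-B_t/2+C\eta B_t\bigr]^+\quad\text{if }D\le\eta B_t.
\end{equation}

\textbf{Runs of Long Steps.} A \emph{run} consists of a long coarse step \(t_0\) and all the fine steps that follow it without interruption. Every long step belongs to exactly one run. Call the run \emph{late} if \(D\le\eta B_{t_0}\). The next lemma shows that the estimate in \eqref{eq:update} does no harm. It also shows that the three registers never become too small to carry the scale.

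\smallskip\noindent\textbf{Lemma 2.} \emph{Let \(N\) be a sufficiently large absolute constant. Then every run is finite. If step \(t\) belongs to a late run, then \(\Delta_{t+1}\le3B_t\), and step \(t+1\) is either short or fine.}

\smallskip\noindent\emph{Proof.} At step \(t_0\), the state lies outside the list on side \(\sigma_{t_0}\). So the coarse input equals \eqref{eq:law} with the values \eqref{eq:init}. Thus \eqref{eq:law} holds throughout the run. Let \(t\) be a step of the run with \(\Delta_{t+1}>0\). Define \(h_t\) and \(S_{t+1}\) by \eqref{eq:update}, whether or not the controller adopts them. Put
\begin{equation}
E:=3D+8\eta B_{t_0},\qquad e_t:=(t-t_0+2)E.
\end{equation}

\emph{The basic inequalities.} Write \(X_i^+:=M_{i-1}\) and \(X_i^-:=m_{i-1}\). Let \(Z_i^\pm\) be the responses first recorded at these points. Lemma 1 and \eqref{eq:lip} give
\begin{equation}\label{eq:start}
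|p^\sigma-X_{t_0}^\sigma|\le\eta B_{t_0},\qquad |q^\sigma-Z_{t_0}^\sigma|\le7\eta B_{t_0}+2D
\end{equation}
for the end entries at step \(t_0\). By \eqref{eq:law}, \(y_i=z_i+x_i/2-\zeta_i^{\sigma_i}\). So each update writes the exact value \(z_i+x_i/2\) into \(\zeta^{\sigma_i}\). Consequently,
\begin{equation}\label{eq:zeta}
|\zeta_i^\sigma-Z_i^\sigma-X_i^\sigma/2|\le E-D,\qquad t_0\le i\le t+1.
\end{equation}
Since \(x_i-X_i^{\sigma_i}=\sigma_i\Delta_i\), we obtain \(|y_i-\sigma_i\Delta_i/2|\le L\Delta_i+E\) for \(t_0\le i\le t\). With \(\epsilon:=\sigma_i\sigma_{i+1}\), this yields
\begin{equation*}
(\Ls+\epsilon/2)h_i=\sigma_{i+1}y_i\le(L+\epsilon/2)\Delta_i+E.
\end{equation*}
Therefore
\begin{equation}\label{eq:h}
h_i\le\theta\Delta_i+E,\qquad \theta:=\frac{L+1/2}{\Ls+1/2}<1.
\end{equation}

We introduce virtual endpoints. Start from \(P_{t_0}^\sigma:=p^\sigma\). At step \(i\), add \(\sigma_ih_i\) to \(P^{\sigma_i}\) and leave the other endpoint fixed. Then \(\nu_i=(P_i^++P_i^-)/2\). The virtual width \(b_i:=P_{i+1}^+-P_{i+1}^-\) satisfies \(b_i=b_{i-1}+h_i\) and \(b_{t_0-1}\ge0\). The test \eqref{eq:test} gives \(h_i>0\) for \(t_0\le i<t\), so \(b_{t-1}\ge0\). By \eqref{eq:start} and \eqref{eq:h}, the virtual range barely exceeds the true one:
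\begin{equation}\label{eq:lag}
\sigma(P_{t+1}^\sigma-X_{t+1}^\sigma)\le e_t,\qquad b_t\le B_t+2e_t.
\end{equation}
The definition of \(h_t\) gives \(x_{t+1}=\nu_{t+1}+\sigma_{t+1}\Ls h_t\). So \(x_{t+1}\) lies \(\Ls h_t-b_t/2\) beyond the virtual endpoint on its side. Together with \eqref{eq:lag}, this gives
\begin{equation}\label{eq:virtual}
\Delta_{t+1}\le\Ls h_t-b_t/2+e_t.
\end{equation}

\emph{Runs are finite.} Suppose the run is infinite. Then all \(h_t\) are positive, and \eqref{eq:long} gives \(\Delta_{t+1}\ge B_t/2\). So \(B_t\) grows exponentially, while \(e_t\) grows linearly. By \eqref{eq:virtual}, \(b_t\ge h_t\) grows exponentially too. Put \(\rho_t:=h_t/b_{t-1}\). Combining \eqref{eq:h} and \eqref{eq:virtual} gives
\begin{equation}
\rho_{t+1}\le\theta\Bigl(\frac{\Ls\rho_t}{1+\rho_t}-\frac12\Bigr)+o(1).
\end{equation}
Thus \(\rho:=\limsup_t\rho_t\) is finite and nonnegative, and
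\begin{equation*}
\rho\le\theta\Bigl(\frac{\Ls\rho}{1+\rho}-\frac12\Bigr)\le\theta\rho.
\end{equation*}
The second inequality is \eqref{eq:square} with \(r=\rho/(1+\rho)\). Hence \(\rho=0\). The first inequality then reads \(0\le-\theta/2\), which is false.

\emph{Growth in a late run.} Now \(E\le11\eta B_{t_0}\) and \(B_t\ge(3/2)^{t-t_0}B_{t_0}\). So \(e_t\le22\eta B_t\). Since \(b_t\ge h_t\), \eqref{eq:h} and \eqref{eq:virtual} give
\begin{equation}\label{eq:three}
\Delta_{t+1}\le(\Ls-\tfrac12)h_t+e_t\le3B_t.
\end{equation}
This bound is trivial if \(\Delta_{t+1}=0\).

\emph{The test succeeds in a late run.} Suppose step \(t+1\) is long. Then \(\Delta_{t+1}\ge B_t/2>e_t\), so \eqref{eq:three} gives \(h_t>0\). We have \(|\nu_{t+1}|\le|x_{t+1}|+\Ls h_t\) and \(|Z_{t+1}^\sigma|\le3B_t+D\). Hence \(\|S_{t+1}\|\le5B_{t+1}\) by \eqref{eq:zeta} and \eqref{eq:h}.

For the lower bound, fix \(\sigma:=\sigma_t\) and \(\sigma':=\sigma_{t+1}\). Define
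\begin{equation}
J_i:=\Ls\sigma P_i^\sigma+\sigma'(\zeta_i^\sigma-P_i^\sigma/2).
\end{equation}
By \eqref{eq:start} and \(|Z_{t_0}^\sigma|\le L|X_{t_0}^\sigma|+D\), we have \(J_{t_0}\ge-2E\). A step with \(\sigma_i\ne\sigma\) leaves \(J\) unchanged. A step with \(\sigma_i=\sigma\) adds \(\Ls h_i(1+\sigma'\sigma_{i+1})\ge0\). The last step adds \(2\Ls h_t\). Using \eqref{eq:virtual},
\begin{equation}
J_{t+1}\ge2\Ls h_t-2E\ge2\Delta_{t+1}+b_t-O(\eta)B_t.
\end{equation}
On the other hand, \(\sigma P_{t+1}^\sigma=\sigma\nu_{t+1}+b_t/2\). Thus
\begin{equation}
\begin{aligned}
J_{t+1}&=(\Ls-\sigma\sigma'/2)\,\sigma P_{t+1}^\sigma+\sigma'\zeta_{t+1}^\sigma\\
&\le\lambda b_t+(\Ls+\tfrac32)\|S_{t+1}\|.
\end{aligned}
\end{equation}
We have \(\Delta_{t+1}\ge B_{t+1}/3\) and \(b_t\le(2/3+O(\eta))B_{t+1}\). Comparing the two bounds on \(J_{t+1}\) gives
\begin{equation}
\|S_{t+1}\|\ge\Bigl(\frac{\frac23(2-\lambda)}{\Ls+\frac32}-O(\eta)\Bigr)B_{t+1}\ge\frac{B_{t+1}}{25},
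\end{equation}
because the fraction exceeds \(0.044\). So \eqref{eq:test} holds, and step \(t+1\) is fine. \hfill\(\square\)

\smallskip
\textbf{Universal Stabilization with Three Registers.} We prove (b). Since \(|x_t|\le B_t\) and \(|u_t|=O(B_t)\), it is enough to bound \(B_t\). Suppose instead that \(B_t\to\infty\).

Runs are finite. So from some time on, \(D\le\eta B_t\) and every long step lies in a late run. Lemma 2 at long steps and \eqref{eq:coarse} at short steps give \(\Delta_{t+1}\le3B_t\). Hence \(\Delta_t\le\frac34B_t\) for large \(t\). Because \(B_t\to\infty\), also \(H_t\le\frac34B_t\) for large \(t\).

By Lemma 2, each late run is followed by a short step. So short steps occur at arbitrarily large times. At such a step, \(d_t\le(3/8+2\eta)B_t\). Since \(3\Ls/8-1/2<0.593\), inequality \eqref{eq:coarse} gives
\begin{equation}
\frac{\Delta_{t+1}}{B_{t+1}}\le\frac{0.593}{1.593}+O(\eta)<\frac38-2\eta.
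\end{equation}
By \eqref{eq:long}, the next step is short as well. Thus all steps are eventually short, and hence coarse.

Put \(r:=\limsup_t\Delta_t/B_t\), so that \(r\le0.38\). Since \(B_t\to\infty\), we have \(\limsup_tH_t/B_t\le r\). Therefore \(\limsup_td_t/B_t\le\max\{r,1/6\}\). We also have \(\Ls/6+C\eta<1/2\) for large \(N\). If \(r\le1/6\), then \eqref{eq:coarse} gives \(\Delta_{t+1}=0\) for all large \(t\), which is impossible. So \(r>1/6\), and the bracket in \eqref{eq:coarse} is positive infinitely often. Taking upper limits gives \(r/(1-r)\le Lr-1/2+C\eta\). By \eqref{eq:square},
\begin{equation}\label{eq:final}
\frac{\Ls(r-\rs)^2}{1-r}+(\Ls-L)r\le C\eta.
\end{equation}
For \(r\le0.38\), the first term exceeds \(0.003\). This is a contradiction once \(N\) exceeds an absolute constant. That single value of \(N\) works for every plant in the regime.

It remains to put the controller in piecewise affine form. Its discrete data are fourteen integers of size \(O(N)\) and a few flags. We saturate the integers at the bound of Lemma 1, which changes no trajectory. For fixed discrete data, every stored number is a constant multiple of \(R\). Rounding is a comparison with finitely many such multiples. So each step uses a bounded number of additions, comparisons, and multiplications by constants.

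The discrete data also fit into the registers. Let the registers be \((a_1,a_2,a_3)\). Encode the discrete data and the signs of \(a_1,a_2\) by an integer \(k\) from a fixed finite range. Store
\begin{equation}
(v,\;kv+|a_1|,\;a_3),\qquad v:=1+|a_1|+|a_2|.
\end{equation}
Then \(k\) is the unique integer for which the second coordinate lies in \([kv,(k+1)v)\). Encoding and decoding are both piecewise affine. The whole controller is therefore one piecewise affine map on \(\mathbb R^3\times\mathbb R\). This proves (b).

For (c), declare every step coarse. Then \(R_t\) is the only register, and the discrete data form the automaton. Take \(L:=(\max\{L_0,1\}+\Ls)/2\). Lemma 1 and \eqref{eq:coarse} still hold. If \(B_t\to\infty\), then \eqref{eq:coarse} gives \(r\le3/4\), and the argument above again gives \(r>1/6\) and \eqref{eq:final}. Its second term exceeds \((\Ls-L)/6\). This is a contradiction when \(N\) is a large multiple of \(1/(\Ls-L)\). The theorem is proved.

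\textbf{Conclusion.} Within the piecewise affine class that contains the six-record controller, the real memory needed for the Xie--Guo regime is exactly three numbers. No amount of switching logic removes one of them. The result concerns order. Our controller is discontinuous, assumes exact register arithmetic, and holds up to six rounded records in its finite logic. We have not optimized its number of pieces. The lower bound relies on a finite bank of gains, so it says nothing about controllers that multiply two variables or tune a gain continuously. What is the least order when the update must be continuous? What is it when products and quotients are allowed?

\begin{thebibliography}{9}

\bibitem{Nussbaum} R.~D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems \& Control Letters}, vol.~3, pp.~243--246, 1983.

\bibitem{Morse} A.~S. Morse, ``A three-dimensional universal controller for the adaptive stabilization of any strictly proper minimum-phase system with relative degree not exceeding two,'' \emph{IEEE Trans. Automat. Control}, vol.~30, pp.~1188--1191, 1985.

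\bibitem{XieGuo} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Automat. Control}, vol.~45, pp.~2203--2217, 2000.

\bibitem{Liu} Z.~Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.

\bibitem{Sokolov} V.~F. Sokolov, ``Adaptive suboptimal tracking for the first-order plant with Lipschitz uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~607--612, 2003.

\bibitem{Yao} S.~Yao, ``Universal stabilization with six records,'' arXiv:2611.33762, 2026.

\bibitem{HLM} J.~P. Hespanha, D.~Liberzon, and A.~S. Morse, ``Overcoming the limitations of adaptive control by means of logic-based switching,'' \emph{Systems \& Control Letters}, vol.~49, pp.~49--65, 2003.

\bibitem{Luenberger} D.~G. Luenberger, ``Observers for multivariable systems,'' \emph{IEEE Trans. Automat. Control}, vol.~11, pp.~190--197, 1966.

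\end{thebibliography}

\end{document}
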